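# Two models suffice: minimax ensemble sampling in linear time and memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an ensemble method for stochastic linear bandits that keeps two models and no matrix. In each round it plays the greedy action of one model, using $O(d)$ arithmetic operations and $O(d)$ memory. For every compact action set and every horizon $n$, its expected regret is $\tilde O(d\sqrt n)$, which is minimax optimal up to logarithms. Earlier frequentist guarantees for ensemble sampling on general action sets need at least $d$ models and give at best $\tilde O(d^{3/2}\sqrt n)$. In our method, the difference between the two models moves like a particle in a convex potential defined by the action set. A virial identity for this motion replaces least squares, and a mixing bound that needs no smoothness shows that the particle explores quickly enough.

## 1 Introduction

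We consider stochastic linear bandits in dimension $d$. The action set is fixed, may be infinite, and is accessed through a linear optimisation oracle. Ensemble sampling (ES; Lu and Van Roy, 2017) explores by keeping several perturbed models and acting greedily under one of them. Its promise is that exploration should cost little more than training and using a single model. For linear models, that would mean $O(d)$ memory, $O(d)$ arithmetic and one oracle call per round.

The theory has remained a factor of $d$ away from this promise. Janz, Akhavan and Szepesvári (2026) proved that ES with $\Theta(d\log n)$ models has the $\tilde O(d^{3/2}\sqrt n)$ regret of Thompson sampling, and that their algorithm can fail with $d/2$ models. Hwang and Oh (2026) reduced the ensemble size to $\Theta(d\log d+d\log\log n)$. Gopalan (2026) obtained the minimax rate $O(d\sqrt n)$ with one oracle call per round, using fresh Gaussian samples. All of these methods maintain a $d\times d$ design matrix.

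The methods we know of that avoid this matrix pay for it in their guarantees. Regret bounds for sketching depend on the discarded part of the spectrum (Kuzborskij et al., 2019), and those for stochastic gradient methods assume well-conditioned designs (Korda et al., 2015; Ding et al., 2021). *We show that two models, $O(d)$ memory, $O(d)$ operations and one oracle call per round suffice for $\tilde O(d\sqrt n)$ regret on every action set.*

**Table 1.** Methods for general action sets that make one oracle call per round. Logarithms are omitted except in the number of models. The first four bounds hold with high probability and the last two in expectation. Gopalan's bound has no logarithmic factor.

| Paper | Regret | Models | Memory, and operations per round |
|---|---|---|---|
| Agrawal and Goyal (2013) | $d^{3/2}\sqrt n$ | fresh samples | $d^2$ |
| Janz et al. (2024) | $d^{5/2}\sqrt n$ | $d\log n$ | at least $d^2$ |
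| Janz et al. (2026) | $d^{3/2}\sqrt n$ | $d\log n$ | at least $d^2$ |
| Hwang and Oh (2026) | $d^{3/2}\sqrt n$ | $d\log d+d\log\log n$ | at least $d^2$ |
| Gopalan (2026) | $d\sqrt n$ | fresh samples | $d^2$ |
| this paper | $d\sqrt n$ | $2$ | $d$ |

**Technical contributions.** The design matrix has two jobs: it shapes the perturbations, and it turns rewards into an estimate of the unknown parameter $\theta_\star$. We give both jobs to a Gibbs measure. Consider two models $\hat\theta\pm g$, and let $D$ be half the difference of their greedy actions. Then $D$ is a subgradient of a convex function $V(g)$. If $g$ has density proportional to $\exp(-\beta V(g)-|g|^2/2)$, integration by parts gives
$$\mathbb E\big[g(\beta D+g)^\top\big]=I. \tag{1}$$
The trace of (1) shows that exploration costs at most $d/\beta$ per round. Applying (1) to $\theta_\star$ shows that $\beta g$ times half the difference of the two rewards estimates $\theta_\star$, up to a bias that will be harmless. No linear system has to be solved.

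Three steps turn this observation into a theorem.

1. *Sampling.* We move $g$ by the velocity-jump process of Monmarché, Rousset and Zitt (2023), combined with the harmonic flow of Bierkens et al. (2020). We prove a relaxation bound that does not depend on the dimension or on the smoothness of $V$, provided that $\beta\ge d$. The proof uses the method of Dolbeault, Mouhot and Schmeiser (2015), and an idea from the analysis of the bouncy particle sampler by Lu and Wang (2022), whose bound loses a factor of $\sqrt d$.
2. *Estimation.* Successive values of $g$ are strongly dependent, so (1) alone is not enough. We prove a pathwise version of it, an instance of the virial theorem of mechanics. Its error terms are controlled by forward and backward martingales, in the manner of Lyons and Zheng (1988).
3. *Noise.* The reward noise must be small uniformly over the near-optimal actions. Here we use a comparison between Gaussian and log-concave vectors due to Bizeul and Klartag (2025).

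We take two devices from Gopalan (2026): freezing $\hat\theta$ over stages of geometrically growing length, and measuring its error by a symmetrised Jensen gap. Symmetrised ensembles appear in Janz et al. (2024). Estimators of the form reward times perturbation are familiar from Flaxman et al. (2005) and Abernethy et al. (2008).

**Proof insight and outlook.** The oracle already encodes the geometry that the design matrix records, so the learner need not store it. The difficulty is to read it out quickly. A diffusive sampler needs about $\beta^2$ steps to cross the Gibbs measure, which is the length of a whole stage, while our argument needs $d$ crossings. Momentum supplies the missing factor of $d$.

## 2 Notation and problem setting

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, $a_+=\max\{a,0\}$, and $\preceq$ for the positive semidefinite order. The vector $\Gamma$ is standard Gaussian in $\mathbb R^d$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

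**Linear bandits.** An instance consists of a nonempty compact set $\mathcal X\subset\mathbb B$ and an unknown $\theta_\star\in\mathbb B$. In round $r$, the learner plays $X_r\in\mathcal X$ and observes $Y_r=\langle X_r,\theta_\star\rangle+\eta_r$. The noise $\eta_r$ is 1-subgaussian conditionally on the past and on the learner's randomisation. Define
$$J(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad \Delta_\theta(x)=J(\theta)-\langle x,\theta\rangle,\qquad R_n=\sum_{r=1}^n\Delta_{\theta_\star}(X_r).$$
The oracle is a measurable map $\theta\mapsto x(\theta)$ that returns a maximiser of $\langle x,\theta\rangle$ over $\mathcal X$.

The geometry of the problem enters through
$$W_\theta(u)=\frac{J(\theta+u)+J(\theta-u)}2-J(\theta)=\frac12\max_{x,x'\in\mathcal X}\big\{\langle x-x',u\rangle-\Delta_\theta(x)-\Delta_\theta(x')\big\}. \tag{2}$$
This function of $u$ is convex, even, nonnegative and 1-Lipschitz, and it vanishes at the origin.

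We count operations on real numbers, including elementary functions and draws of scalar random variables. The cost of the oracle is counted separately.

## 3 Kinetic ensemble sampling

**The kinetic process.** Let $V$ be a convex, 1-Lipschitz function on $\mathbb R^d$ that is minimised at the origin. Let $F(g)\in\partial V(g)$ be a measurable choice of subgradient, and let $\beta,\gamma>0$. The *kinetic process* $z_t=(g_t,v_t)\in\mathbb R^{2d}$ evolves in three ways.

- *Flow.* Between events, $\dot g=v$ and $\dot v=-g$.
- *Kicks.* For a mark $\xi\in\mathbb R$, put $a=\langle v,F(g)\rangle+\xi$. Kicks with mark in $d\xi$ occur at rate $\beta a_+\,\mathcal N(0,1)(d\xi)$. A kick replaces $v$ by $v-\kappa F(g)$, where $\kappa=2a/(1+|F(g)|^2)$.
- *Refreshes.* At rate $\gamma$, the velocity $v$ is replaced by an independent standard Gaussian vector.

We associate with the process
$$U(g)=\beta V(g)+\tfrac12|g|^2,\qquad \mu(dg)\propto e^{-U(g)}\,dg,\qquad \pi=\mu\otimes\mathcal N(0,I).$$

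**Algorithm description.** The algorithm runs in stages. Within a stage, the centre $\hat\theta$ is fixed and the two models are $\hat\theta\pm\sigma g$, where $\sigma$ is an inflation factor. The vector $g$ follows the kinetic process for
$$V(g)=\frac{W_{\hat\theta}(\sigma g)}{\sigma},\qquad\text{with subgradient}\qquad D(g)=\frac{x(\hat\theta+\sigma g)-x(\hat\theta-\sigma g)}2. \tag{3}$$
Kicks are simulated by thinning a Poisson clock, whose points we call *ticks*. Each tick takes two rounds, in which the two greedy actions are played.

The only input is an integer $\ell$ of order $\log n$. A stage is divided into phases $i=0,\dots,\ell d+d+1$ of equal duration. Phase $i$ uses the potential
$$V_i(g)=(1-s_i)V(g)+s_i|g|,\qquad s_i=\begin{cases}e^{-i/d},& i\le \ell d,\\ 0,& i>\ell d.\end{cases}$$
The first $\ell d+2$ phases bring the process to equilibrium. The last $d$ phases form the *measurement window*, whose rewards determine the next centre.

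> **Algorithm 1: kinetic ensemble sampling**
>
> Set $\sigma=\ell^{7/2}$ and $\hat\theta=0$. For stages $k=0,1,2,\dots$:
>
> 1. Set $\gamma=2^k$, $\beta=d\gamma$, tick rate $\Lambda=\beta\sqrt\ell$, phase duration $h=\ell\gamma$, and $\tau=dh=\ell\beta$. Draw $g\sim\mathrm{Unif}(\gamma^{-1}\mathbb B)$ and $v\sim\mathcal N(0,I)$. Set $S=0$ and $t=0$.
> 2. Draw $\omega$ from the exponential law of rate $\Lambda+\gamma$. Set $t\leftarrow t+\omega$ and $i=\lfloor t/h\rfloor$. If $i\ge \ell d+d+2$, set $\hat\theta\leftarrow S/\tau$ and begin the next stage.
> 3. Set $(g,v)\leftarrow(g\cos\omega+v\sin\omega,\ v\cos\omega-g\sin\omega)$.
> 4. With probability $\gamma/(\Lambda+\gamma)$, redraw $v\sim\mathcal N(0,I)$ and return to step 2.
> 5. Play $X^\pm=x(\hat\theta\pm\sigma g)$ in two successive rounds and observe $Y^\pm$.
> 6. Set $F=(1-s_i)(X^+-X^-)/2+s_i\,g/|g|$, with $0/|0|=0$. Draw $\xi\sim\mathcal N(0,1)$. Set $a=\langle v,F\rangle+\xi$ and $\kappa=2a/(1+|F|^2)$.
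> 7. With probability $\min\{1,a_+/\sqrt\ell\}$, perform a kick: set $v\leftarrow v-\kappa F$ and, if $i\ge\ell d+2$, also set $S\leftarrow S+\kappa g\,(Y^+-Y^-)/2$.
> 8. Return to step 2.

**Refresh rate.** The choice $\gamma=\beta/d$ meets two opposing requirements. The window must contain $d$ relaxation times, which asks for $\gamma\lesssim\tau/d$. It must also contain $\beta^2/d$ refreshes, so that the time average of $vv^\top$ is close enough to the identity.

**Computational complexity.** The state consists of the four vectors $\hat\theta,g,v,S$ and a few scalars. Each step costs $O(d)$ operations and $O(d)$ working memory. Since $\gamma\le\Lambda$, a round costs $O(d)$ operations in expectation, together with exactly one oracle call.

## 4 Results

**Theorem 1 (Regret bound).** *There are universal constants $C_0$ and $C$ such that the following holds. Let $d\ge1$, $n\ge2$, and let $\ell\ge C_0\log n$ be an integer. On every instance, Algorithm 1 satisfies*
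$$\mathbb E R_n\le C\,\ell^5\,d\sqrt n .$$

**Theorem 2 (Mixing without smoothness).** *Consider the kinetic process of Section 3, with transition semigroup $(P_t)$.*

(a) *If $z_0\sim\pi$, then for every $T$ the path $(g_{T-t},-v_{T-t})_{t\le T}$ has the same law as $(g_t,v_t)_{t\le T}$, with kicks mapped to kicks and refreshes to refreshes. In particular, $\pi$ is invariant.*

(b) *If $\beta\ge d$ and $\gamma\ge1$, then every $f\in L^2(\pi)$ with mean zero satisfies*
$$\|P_tf\|_{L^2(\pi)}\le2e^{-ct/\gamma}\|f\|_{L^2(\pi)}\qquad(t\ge0).$$

Theorem 2 is proved in Appendix B.

For $n\ge d^2$, every learner has regret $\Omega(d\sqrt n)$ on some instance (Lattimore and Szepesvári, 2020, Theorem 24.2). Writing down one oracle query already takes $d$ numbers. Theorem 1 is therefore optimal in regret, up to logarithms, at essentially the cost of acting greedily. We have not tried to optimise the logarithmic factor.

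The lower bound on ensemble size of Janz et al. (2026) rests on the actions remaining in the span of the initial models. It does not apply to Algorithm 1, in which every refresh supplies a new direction.

## 5 Proof of Theorem 1

If $n\le\ell^{5/2}d^2$, then $R_n\le2n\le2\ell^{5/4}d\sqrt n$, so assume otherwise. We will need only stages with $\beta\le\sqrt n$.

Call a quantity *negligible* if it is at most $(n\ell)^Ce^{-c\ell}$. A sum of polynomially many negligible quantities is negligible. For $C_0$ large enough, each negligible quantity below is at most $n^{-3}$. Labels (A1)–(A6) refer to the published inequalities stated in Appendix A.

We measure the error of a centre by
$$\mathcal E(\hat\theta)=W_{\theta_\star}\big(4(\hat\theta-\theta_\star)\big).$$

**Lemma 3 (Centre error controls regret).** *For all $\hat\theta,\hat\theta_+,g\in\mathbb R^d$, with $X^\pm=x(\hat\theta\pm\sigma g)$,*
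$$\Delta_{\theta_\star}(X^+)+\Delta_{\theta_\star}(X^-)\le4\sigma\min\{1,\langle D(g),g\rangle\}+2\mathcal E(\hat\theta), \tag{4}$$
$$\mathcal E(\hat\theta_+)\le\tfrac12W_{\hat\theta}\big(8(\hat\theta_+-\theta_\star)\big)+\tfrac14\mathcal E(\hat\theta). \tag{5}$$

*Proof.* Write $\Delta=\Delta_{\theta_\star}$, $\hat\Delta=\Delta_{\hat\theta}$ and $\mathcal E=\mathcal E(\hat\theta)$. By (2), for all $x,x'\in\mathcal X$,
$$\langle x-x',\hat\theta-\theta_\star\rangle\le\tfrac12\mathcal E+\tfrac14\big(\Delta(x)+\Delta(x')\big).$$
Applying this to the pairs $(x,x(\theta_\star))$ and $(x(\hat\theta),x)$ gives
$$\Delta(x)\le\tfrac43\hat\Delta(x)+\tfrac23\mathcal E,\qquad \hat\Delta(x)\le2\Delta(x)+\tfrac12\mathcal E. \tag{6}$$
The pair $(X^+,X^-)$ attains the maximum defining $W_{\hat\theta}(\sigma g)\ge0$. Hence $\hat\Delta(X^+)+\hat\Delta(X^-)\le2\sigma\langle D(g),g\rangle$. Together with (6) and $\Delta\le2$, this proves (4).

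Substituting the second inequality of (6) into (2) gives $W_{\theta_\star}(u)\le\frac12W_{\hat\theta}(2u)+\frac14\mathcal E$ for every $u$. This proves (5). ∎

It remains to analyse one stage.

**Proposition 4 (One stage).** *Run a stage with $\beta\le\sqrt n$ from any centre $\hat\theta$, and let $\hat\theta_+$ be the next centre. Then*
$$\mathbb E\sum_{\rm ticks}\min\{1,\langle D(g),g\rangle\}\le C\ell^{5/2}d\beta. \tag{7}$$
*Moreover, on an extension of the probability space, there is an event $\Omega$ of probability at least $1-n^{-3}$ such that*
$$\mathbb E\big[W_{\hat\theta}\big(8(\hat\theta_+-\theta_\star)\big)\mathbf 1_\Omega\big]\le2\sigma d/\beta. \tag{8}$$

Fix such a stage. From now on, $V,U,\mu,\pi$ refer to the potential (3), and $F_i,U_i,\mu_i,\pi_i$ refer to $V_i$. The path of $(g,v)$ during the stage does not depend on the rewards of that stage. Integration by parts gives
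$$\mathbb E_{\mu_i}\big[\beta\langle F_i(g),g\rangle+|g|^2\big]=d. \tag{9}$$

### Reaching equilibrium

Realise the kicks of the kinetic process with a Poisson process of points $(t,\xi,u)$, $u>0$, of intensity $\beta\,dt\,\mathcal N(0,1)(d\xi)\,du$. A point causes a kick exactly when $u\le a$. Call the points with $u\le\sqrt\ell$ ticks.

Algorithm 1 is obtained by discarding all other points. Started from the same state, the algorithm and the kinetic process therefore agree unless the latter has a *large kick*, meaning one with $a>\sqrt\ell$.

**Lemma 5 (Warm-up).** *The bound (7) holds. Also, the measurement window can be coupled with a stationary kinetic process so that, except with negligible probability, the two paths and their ticks coincide and there is no large kick.*

*Proof.* Let $\nu_0$ be the initial law of $(g,v)$, and let $\nu_i=\pi_{i-1}$ for $i\ge1$. We first show that
$$\nu_i\le M_i\pi_i,\qquad M_0=5\sqrt d,\qquad M_i=e\quad(i\ge1). \tag{10}$$
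Put $Z_i=\int e^{-U_i}$.

For $i=0$, we have $U_0\le d+\frac12$ on $(d/\beta)\mathbb B$, and $Z_0\le\int e^{-\beta|g|}dg=\mathrm{vol}(\mathbb B)\,d!/\beta^d$. The density ratio is thus at most $e^{d+1/2}d!/d^d\le5\sqrt d$.

Since $V\le|\cdot|$, we have $U_{i+1}\le U_i$, and so $d\mu_i/d\mu_{i+1}\le Z_{i+1}/Z_i$. For $i<\ell d$, we have $U_{i+1}(e^{1/d}g)\ge U_i(g)$, and a change of variables gives $Z_{i+1}\le eZ_i$. For $i=\ell d$, Jensen's inequality and (9) give
$$Z_i/Z_{i+1}\ge\exp\big(-\beta e^{-\ell}\,\mathbb E_\mu|g|\big)\ge\exp\big(-\beta e^{-\ell}\sqrt d\big)\ge1/e.$$
The potential does not change afterwards, so (10) holds.

Now start the kinetic process for $V_i$ from $\nu_i$ and run it for time $h=\ell\gamma$. Its path law is at most $M_i$ times the stationary path law. In stationarity, the expected number of large kicks is
$$\beta h\,\mathbb E\big[a\mathbf 1\{a>\sqrt\ell\}\big]\le\beta he^{-\ell/4},$$
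because, given $g$, the variable $a$ is a centred Gaussian of variance at most $2$. By Theorem 2(b), the final state is within $2M_ie^{-c\ell}$ of $\pi_i$ in total variation.

Both errors are negligible, and total variation errors add over phases. The algorithm therefore enters each phase $i$ at negligible distance from $\nu_i$. Since $\nu_{\ell d+2}=\pi$, the coupling statement follows.

It also follows that, at any time in phase $i$, the state is at negligible distance from a law bounded by $M_i\pi_i$. We have $0\le\langle D(g),g\rangle\le\langle F_i(g),g\rangle$. By (9), the left side of (7) is therefore at most
$$\Lambda h\sum_i(M_i+1)\frac d\beta\le C\ell^{5/2}d\beta. \qquad ∎$$

### The geometry of the Gibbs measure

Let $K=\{g:U(g)\le d\}$. This is a symmetric convex body, and we write $\|\cdot\|_K$ for the norm with unit ball $K$. Let $\Sigma=\mathbb E_\mu[gg^\top]$ and $\bar g=\Sigma^{-1/2}g$. Since $\mu$ is even, (A2) gives $\Sigma\preceq I$.

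By convexity, $\|g\|_K\le1+U(g)/d$ and $U(g)\le\langle\nabla U(g),g\rangle$. Hence (9) and (A1) imply
$$\mathbb E_\mu\|g\|_K\le2,\qquad \|y\|_K\le C|\Sigma^{-1/2}y|\quad(y\in\mathbb R^d). \tag{11}$$
For the second inequality, note that every $x$ in the dual unit ball has $x^\top\Sigma x\le\mathbb E_\mu\|g\|_K^2\le C$.

For a Gaussian vector with covariance $\Sigma$, (11) gives a norm of order $\sqrt d$. The next result replaces this by a logarithm. For completeness, Appendix C gives a proof.

**Lemma 6 (Bizeul and Klartag, 2025).** *If $g$ is a centred log-concave vector in $\mathbb R^d$ with covariance $\Sigma\succ0$, then every norm satisfies*
$$\mathbb E\|\Sigma^{1/2}\Gamma\|\le C\log(2d)\,\mathbb E\|g\|.$$

To use it, we need the positions visited during the window to have an empirical covariance comparable to $\Sigma$. In the next two lemmas, the kinetic process is stationary on the time interval $[0,\tau]$.

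**Lemma 7 (Empirical covariance).** *Except with negligible probability,*
$$\sum_{\rm ticks}gg^\top\preceq C\ell^3\Lambda\tau\,\Sigma.$$

*Proof.* For $j=1,\dots,d$, let $B_j$ be the sum of $\bar g\bar g^\top$ over the ticks in $((j-1)h,jh]$. Let $\tilde B_j$ be its conditional expectation given the history up to time $(j-2)h$. For $j\le2$, take instead the unconditional expectation, which is $\Lambda hI$.

For $j\ge3$, with $f(z)=\bar g\bar g^\top-I$,
$$\tilde B_j-\Lambda hI=\Lambda\int_h^{2h}(P_tf)(z_{(j-2)h})\,dt.$$
By (A1), $\mathbb E_\mu|\bar g|^4\le Cd^2$. Theorem 2(b), applied to each entry, bounds the root mean square Frobenius norm of this matrix by $Cde^{-c\ell}\Lambda h$. So $\tilde B_j\preceq2\Lambda hI$ for all $j$, except with negligible probability.

By Poisson tails and (A1), again except with negligible probability, each interval has at most $3\Lambda h$ ticks, and $|\bar g|^2\le Cd\ell^2$ at every tick. Then $B_j\preceq RI$ for all $j$, where $R=C\ell^2\Lambda\tau$.

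Apply (A4) with $u=\ell$ to the matrices $B_j\mathbf 1\{B_j\preceq RI\}$, separately for odd and even $j$. Except with negligible probability, $\sum_jB_j\preceq(4\Lambda\tau+2\ell R)I$. ∎

### A virial identity in place of least squares

The next lemma treats the estimator with the reward noise removed.

**Lemma 8 (Noiseless estimation error).** *There are random vectors $y_1,y_2$ such that*
$$\frac1\tau\sum_{\rm kicks}\kappa\,g\,\langle D(g),\theta_\star\rangle-\theta_\star=y_1+y_2,$$
*where $\|y_1\|_K\le C\ell^2$ except with negligible probability, and $\mathbb E|y_2|\le3d/\beta$.*

*Proof.* Follow the vector $Q_t=g_t\langle v_t,\theta_\star\rangle$. Along the flow, its derivative is $v\langle v,\theta_\star\rangle-g\langle g,\theta_\star\rangle$. A kick changes it by $-\kappa g\langle D(g),\theta_\star\rangle$, and a refresh changes it by $g\langle v^{\rm new}-v^{\rm old},\theta_\star\rangle$. Adding these changes gives the stated decomposition, with
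$$\tau y_1=Q_0-Q_\tau-\int_0^\tau g_t\langle g_t,\theta_\star\rangle\,dt+\sum_{\rm refreshes}g\,\langle v^{\rm new}-v^{\rm old},\theta_\star\rangle,$$
$$\tau y_2=\int_0^\tau q(v_t)\,dt,\qquad q(v)=v\langle v,\theta_\star\rangle-\theta_\star.$$

*The boundary terms and the integral in $y_1$.* By (A1), (11) and $\Sigma\preceq I$, the variables $\|g\|_K$, $\langle g,\theta_\star\rangle$ and $\langle v,\theta_\star\rangle$ have $L^{2\ell}(\pi)$ norm at most $C\ell$. By the Hölder and Minkowski inequalities, the $K$-norm of the first three terms of $\tau y_1$ has $L^\ell$ norm at most $C\ell^2\tau$. Markov's inequality gives a bound of the same order except with probability $e^{-\ell}$.

*The refresh sum.* By Theorem 2(a), the sum involving $v^{\rm old}$ has the same law, up to sign, as the sum involving $v^{\rm new}$. It suffices to treat the latter.

Except with negligible probability, there are at most $3\gamma\tau$ refreshes, and at each of them
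$$|\bar g|\le C\ell\sqrt d,\qquad|\langle v^{\rm new},\theta_\star\rangle|\le\sqrt\ell.$$
Replace by zero any term that violates these two bounds. By the symmetry of $v^{\rm new}$, the terms remain martingale differences. Then (A3) with $u=\sqrt\ell$ shows that, except with negligible probability,
$$\Big|\sum_{\rm refreshes}\bar g\,\langle v^{\rm new},\theta_\star\rangle\Big|\le C\ell^2\sqrt{d\gamma\tau}\le C\ell^2\tau.$$
The last step uses $d\gamma=\beta\le\tau$. By (11), this completes the bound on $y_1$.

*The term $y_2$.* We have $\mathbb Eq(\Gamma)=0$ and $\mathbb E|q(\Gamma)|^2\le d+1$. Write
$$\gamma\tau y_2=\sum_{\rm refreshes}q(v^{\rm old})-\Big(\sum_{\rm refreshes}q(v^{\rm old})-\gamma\int_0^\tau q(v_t)\,dt\Big).$$
By Theorem 2(a), the first term has the law of $\sum q(v^{\rm new})$, a Poisson sum of independent centred vectors. The second term is a compensated Poisson integral with a stationary predictable integrand. Each has second moment at most $\gamma\tau(d+1)$. Since $\gamma\tau=\ell\beta^2/d$,
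$$\mathbb E|y_2|\le2\sqrt{(d+1)/(\gamma\tau)}\le3d/\beta. \qquad ∎$$

*Proof of Proposition 4.* Lemma 5 gives (7). For (8), use the coupling of Lemma 5, which involves only internal randomisation. When the coupling succeeds,
$$\hat\theta_+-\theta_\star=y_0+y_1+y_2,\qquad y_0=\frac1\tau\sum_{\rm kicks}\kappa\,g\,\frac{\eta^+-\eta^-}2.$$

The path does not depend on the rewards, so we may regard it as drawn at the start of the stage. Conditionally on it, $y_0$ is subgaussian in the sense of (A5), with matrix $\tau^{-2}\sum_{\rm kicks}\kappa^2gg^\top$.

When the coupling succeeds, every kick is a tick and has $\kappa\le2\sqrt\ell$. On the event of Lemma 7, the matrix is therefore at most
$$C\ell^4(\Lambda/\tau)\,\Sigma=C\ell^{7/2}\,\Sigma.$$
Apply (A5) with $u=\sqrt\ell$, followed by Lemma 6 and (11). Except with negligible probability,
$$\|y_0\|_K\le C\ell^{9/4}\log(2d)\le C\ell^{13/4}.$$

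Let $\Omega$ be the event that the coupling succeeds and the bounds on $y_0$ and $y_1$ hold. Its complement has negligible probability. Since $\sigma=\ell^{7/2}$ and $C_0$ is large, on $\Omega$ we have $8(y_0+y_1)/\sigma\in K$. As $V\le d/\beta$ on $K$ and $W_{\hat\theta}$ is 1-Lipschitz,
$$W_{\hat\theta}\big(8(\hat\theta_+-\theta_\star)\big)\le\sigma V\big(8(y_0+y_1)/\sigma\big)+8|y_2|\le\sigma d/\beta+8|y_2|.$$
Taking expectations and using $\sigma\ge24$ proves (8). ∎

### Putting things together

*Proof of Theorem 1.* Let the interaction continue beyond round $n$, with zero noise. Write $\beta_k=2^kd$, and let $k_\star$ be the first $k$ with $\ell^{5/2}\beta_k^2\ge n$. Since $n>\ell^{5/2}d^2$, we have $\beta_{k_\star}\le2\ell^{-5/4}\sqrt n\le\sqrt n$.

The number of ticks in stage $k$ is independent of the earlier stages. It is Poisson, with mean between $\ell^{5/2}\beta_k^2$ and $4\ell^{5/2}\beta_k^2$. Stages $0,\dots,k_\star$ therefore cover the first $n$ rounds, except with negligible probability.

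Let $\hat\theta_k$ be the centre in stage $k$. Let $G_k$ be the intersection of the events $\Omega$ of all earlier stages, and put $\epsilon_k=\mathbb E[\mathcal E(\hat\theta_k)\mathbf 1_{G_k}]$. Then $\epsilon_0\le4$, and (5) and (8) give
$$\epsilon_{k+1}\le\sigma d/\beta_k+\epsilon_k/4.$$
By induction, $\epsilon_k\le4\sigma d/\beta_k$.

By (4) and (7), the expected regret of stage $k$ on the event $G_k$ is at most $C\sigma\ell^{5/2}d\beta_k$. On the failure events we use $R_n\le2n$. Therefore
$$\mathbb ER_n\le2n(k_\star+1)n^{-3}+C\sigma\ell^{5/2}d\sum_{k\le k_\star}\beta_k\le C\ell^{19/4}d\sqrt n. \qquad ∎$$

## 6 Conclusions

On a fixed action set, minimax exploration in linear bandits needs neither a design matrix nor an ensemble that grows with the dimension. Two models that move with momentum attain $\tilde O(d\sqrt n)$ regret at the per-round cost of stochastic gradient descent.

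The result has limits. The bound is in expectation, its logarithmic factor is large, and the analysis assumes real arithmetic. The proof uses that the potential is constant within a stage, so it does not cover changing action sets. The motion of the ensemble needs only greedy actions, whereas the virial estimator uses linearity of the rewards. Finding a substitute for that estimator is a natural route towards nonlinear models.

## Organisation of the appendix

Appendix A states the published inequalities that we use. Appendix B proves Theorem 2, and Appendix C proves Lemma 6.

## A Standard inequalities

**(A1)** (Borell, 1974.) If $g$ is log-concave, $N$ is a seminorm and $p\ge1$, then $(\mathbb EN(g)^p)^{1/p}\le Cp\,\mathbb EN(g)$. Consequently, $N(g)\le Cp\,\mathbb EN(g)$ with probability at least $1-e^{-p}$.

**(A2)** (Brascamp and Lieb, 1976.) If $\mu\propto e^{-U}$ and $U-|\cdot|^2/2$ is convex, then $\mathrm{Var}_\mu\phi\le\mathbb E_\mu|\nabla\phi|^2$.

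**(A3)** (Pinelis, 1994.) If $y_1,\dots,y_m$ are martingale differences in $\mathbb R^d$ with $|y_j|\le R$, then $|\sum_jy_j|\le uR\sqrt m$ with probability at least $1-2e^{-u^2/2}$.

**(A4)** (Tropp, 2011.) If $B_1,\dots,B_m$ are adapted $d\times d$ matrices with $0\preceq B_j\preceq RI$, then with probability at least $1-de^{-u}$,
$$\sum_jB_j\preceq(e-1)\sum_j\mathbb E[B_j\mid\mathcal F_{j-1}]+uRI.$$

**(A5)** (Talagrand's comparison inequality; Vershynin, 2018, Sections 8.5–8.6.) Suppose that a random vector $y$ satisfies $\mathbb Ee^{\langle x,y\rangle}\le e^{x^\top Ax/2}$ for all $x$. Then, for every norm and every $u\ge1$, we have $\|y\|\le Cu\,\mathbb E\|A^{1/2}\Gamma\|$ with probability at least $1-2e^{-u^2}$.

**(A6)** (Klartag, 2023.) A log-concave law on $\mathbb R^d$ with covariance $A$ satisfies $\mathrm{Var}\,\phi\le C\log(2d)\,\|A\|_{\rm op}\,\mathbb E|\nabla\phi|^2$.

## B Mixing of the kinetic process (proof of Theorem 2)

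Fix $g$, and write $F=F(g)$ and $m=1+|F|^2\in[1,2]$. The map
$$(v,\xi)\mapsto(v',\xi')=(v,\xi)-\frac{2a}m(F,1) \tag{12}$$
is an orthogonal reflection of $\mathbb R^{d+1}$ that sends $a$ to $-a$. A kick replaces $v$ by $v'$.

A kick thus increases $|z|^2$ by at most $\xi^2$, and the flow preserves $|z|^2$. The total kick rate $\lambda(g,v)=\beta\,\mathbb E_\xi a_+$ is at most $\beta(|v|+1)$. So the drift of $|z|^2$ is at most a constant times $1+|z|^2$, and the process does not explode. Its generator is
$$\mathcal Lf=\langle v,\nabla_gf\rangle-\langle g,\nabla_vf\rangle+\beta\,\mathbb E_\xi\big[a_+\big(f(g,v')-f(g,v)\big)\big]+\gamma(\Pi f-f),$$
where $\Pi$ averages over $v\sim\mathcal N(0,I)$.

### Time reversal

Fix the number and the types of the events in $[0,T]$. Describe a path by its event times, its initial state and its marks, where the mark of a refresh is the new velocity. As reference measure, take Lebesgue measure on the times and standard Gaussian measure on everything else. When $z_0\sim\pi$, the density of the path is a constant multiple of
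$$\exp\Big(-\beta V(g_0)-\int_0^T\lambda(g_t,v_t)\,dt-\gamma T\Big)\prod_{\rm kicks}\beta a_+\prod_{\rm refreshes}\gamma. \tag{13}$$

The reversed path starts at $(g_T,-v_T)$. Its marks are $-\xi'$ at kicks and $-v^{\rm old}$ at refreshes. The passage to these data is a composition of rotations of $(g,v)$, reflections (12), exchanges of coordinates and sign changes. It therefore preserves the reference measure.

A reversed kick has $\langle-v',F\rangle-\xi'=a$. It takes $-v'$ to $-v$ and contributes the same factor to (13). Finally, $\lambda(g,v)-\lambda(g,-v)=\beta\langle v,F(g)\rangle$, and the chain rule for convex functions gives
$$\int_0^T\langle v_t,F(g_t)\rangle\,dt=V(g_T)-V(g_0).$$
So (13) is invariant under reversal, which proves part (a).

### Dissipation

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, using Euclidean and Frobenius norms for vectors and matrices. The semigroup $P_t$ and its adjoint are strongly continuous contractions. It suffices to prove part (b) for the adjoint, whose generator is $\mathcal L^*$.

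Put $f^\perp=f-\Pi f$ and
$$\mathcal D(f)=\frac\beta4\,\mathbb E\big[|a|\,(f(g,v')-f(g,v))^2\big],$$
where $(g,v)\sim\pi$ and $\xi\sim\mathcal N(0,1)$. For $f$ in the domain of $\mathcal L^*$,
$$-(\mathcal L^*f,f)\ge\gamma\|f^\perp\|^2+\mathcal D(f). \tag{14}$$

To see this, note that by invariance the left side equals $\lim_{t\downarrow0}(2t)^{-1}\mathbb E(f(z_t)-f(z_0))^2$. Keep only the paths with exactly one event, and parametrise them by the event time, the state just before it and the mark. By (13), their density tends to the density of $\pi$ times the event rate.

The endpoints $z_0$ and $z_t$ differ from the states before and after the event by rotations through angles at most $t$. The composition of $f$ with such rotations tends to $f$ in measure. Fatou's lemma now gives the contribution $\gamma\|f^\perp\|^2$ from refreshes and $\frac\beta2\mathbb E[a_+(f(g,v')-f(g,v))^2]$ from kicks. The latter equals $\mathcal D(f)$ by (12).

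### Elliptic estimates

On $L^2(\mu)$, let $\mathcal A\phi=-\mathrm{tr}\,\nabla^2\phi+\langle\nabla U,\nabla\phi\rangle$, so that $(\mathcal A\phi,\phi)=\|\nabla\phi\|^2$ for $\phi\in C_c^\infty$.

This operator is essentially self-adjoint on $C_c^\infty$. Indeed, suppose that $w$ is orthogonal to $(1+\mathcal A)C_c^\infty$. The Laplacian of $we^{-U}$ then equals $we^{-U}-\mathrm{div}(we^{-U}\nabla U)$, which lies in $H^{-1}_{\rm loc}$. Hence $w\in H^1_{\rm loc}$. Testing against $\chi^2w$ for a smooth cutoff $\chi$ gives $\|\chi w\|^2+\|\nabla(\chi w)\|^2=\|w\nabla\chi\|^2$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ yields $w=0$.

We write $\mathcal A$ also for the closure. By (A2), $\mathcal A\succeq1$ on functions with mean zero.

Let $\phi\in C_c^\infty$ and $N=\|(1+\mathcal A)\phi\|$. Then
$$\|\nabla\phi\|\le N,\qquad\|\nabla^2\phi\|\le\|\mathcal A\phi\|\le N,\qquad\|\beta\langle F,\nabla\phi\rangle\|\le C\sqrt d\,N. \tag{15}$$
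The Hessian bound is Bochner's inequality for smooth convex $U$. It extends to our $U$ by mollification, since $\phi$ has compact support.

For the last bound, use $\langle F(g),g\rangle\ge0$ and integrate by parts. For $w\in C_c^\infty$,
$$\mathbb E_\mu[|g|^2w^2]\le\mathbb E_\mu[\langle g,\nabla U\rangle w^2]=d\|w\|^2+2\,\mathbb E_\mu[w\langle g,\nabla w\rangle].$$
It follows that $\mathbb E_\mu[|g|^2w^2]\le2d\|w\|^2+4\|\nabla w\|^2$. Summing over $w=\partial_j\phi$ gives $\|\langle g,\nabla\phi\rangle\|\le C\sqrt d\,N$. The claim now follows from
$$\beta\langle F,\nabla\phi\rangle=\mathcal A\phi+\mathrm{tr}\,\nabla^2\phi-\langle g,\nabla\phi\rangle.$$

### The key estimate

Let $\psi=\langle v,\nabla\phi(g)\rangle$ and $\rho=(2/m)\,\mathbb E_\xi a_+^2$. Direct calculation gives
$$\mathcal L\psi=-\mathcal A\phi+\big(v^\top\nabla^2\phi\,v-\mathrm{tr}\,\nabla^2\phi\big)-\gamma\psi-(\rho-1)\,\beta\langle F,\nabla\phi\rangle. \tag{16}$$
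The second and third terms are annihilated by $\Pi$. By (15), their norms are at most $\sqrt2N$ and $\gamma N$.

The last term may have norm of order $\sqrt d\,N$, so we charge it to $\mathcal D$ instead of to the refreshes. Let $b=\langle v,F\rangle-|F|^2\xi$. The reflection (12) fixes $b$, and $\mathbb E_\xi[ab]=\mathbb E_\xi a^2-m$. Since $2a_+^2=a^2+a|a|$,
$$\rho-1=\frac1m\,\mathbb E_\xi\big[a(|a|+b)\big].$$
The expression in brackets changes sign under (12). Hence, for fixed $g$,
$$\big|\mathbb E_v[f(\rho-1)]\big|=\frac1{2m}\Big|\mathbb E_{v,\xi}\big[(f(g,v)-f(g,v'))\,a(|a|+b)\big]\Big|\le C\Big(\mathbb E_{v,\xi}\big[|a|(f(g,v)-f(g,v'))^2\big]\Big)^{1/2}.$$
The last step is Cauchy–Schwarz, using that $a$ and $b$ are centred Gaussians of variance at most $2$.

By (15), the inner product of $f$ with the last term of (16) is therefore at most $C\sqrt{d\,\mathcal D(f)/\beta}\,N$. Since $\beta\ge d$ and $\gamma\ge1$, Dynkin's formula gives, for $f$ in the domain of $\mathcal L^*$,
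$$(\mathcal L^*f,\langle v,\nabla\phi\rangle)\le-(\Pi f,\mathcal A\phi)+C\Big(\gamma\|f^\perp\|+\sqrt{\mathcal D(f)}\Big)\|(1+\mathcal A)\phi\|, \tag{17}$$
$$(\mathcal L^*f,\phi)=(f^\perp,\langle v,\nabla\phi\rangle). \tag{18}$$
Both statements extend to every $\phi$ in the domain of $\mathcal A$, because $C_c^\infty$ is a core.

### Exponential decay

Define
$$\mathcal Bf=\langle v,\nabla(1+\mathcal A)^{-1}\Pi f\rangle,\qquad H(f)=\tfrac12\|f\|^2+\varepsilon(f,\mathcal Bf).$$
The spectral theorem gives $\|\mathcal Bf\|\le\frac12\|f\|$. For $\varepsilon\le\frac12$, we thus have $\frac14\|f\|^2\le H(f)\le\frac34\|f\|^2$.

Let $f$ have mean zero and lie in the domain of $\mathcal L^*$. Apply (17) with $\phi=(1+\mathcal A)^{-1}\Pi f$. The spectral gap of $\mathcal A$ gives $(\Pi f,\mathcal A\phi)\ge\frac12\|\Pi f\|^2$, so
$$(\mathcal L^*f,\mathcal Bf)\le-\tfrac14\|\Pi f\|^2+C\big(\gamma^2\|f^\perp\|^2+\mathcal D(f)\big).$$
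Next apply (18) with $\phi=(1+\mathcal A)^{-1}\Pi\mathcal L^*f$. This gives $\|\nabla\phi\|^2\le(\mathcal L^*f,\phi)\le\|f^\perp\|\|\nabla\phi\|$, and hence
$$(f,\mathcal B\mathcal L^*f)=(f^\perp,\langle v,\nabla\phi\rangle)\le\|f^\perp\|^2.$$

Combine these two bounds with (14), and take $\varepsilon=c/\gamma$ with $c$ small. Along $f_t=P_t^*f$,
$$\frac d{dt}H(f_t)\le-\frac\gamma2\|f_t^\perp\|^2-\frac\varepsilon4\|\Pi f_t\|^2\le-\frac\varepsilon3H(f_t).$$
Therefore $\|f_t\|\le\sqrt3\,e^{-\varepsilon t/6}\|f\|$. The domain of $\mathcal L^*$ is dense, so part (b) follows. ∎

## C Gaussian and log-concave norms (proof of Lemma 6)

We follow the stochastic localisation approach of Bizeul and Klartag (2025). After a linear change of variables, assume that $\Sigma=I$.

Stochastic localisation (Eldan, 2013; Lee and Vempala, 2017) provides a martingale of log-concave laws, started at the law of $g$. Write $\mathbb E_t$ for expectation under the law at time $t$. Its mean $b_t$ and covariance $A_t$ satisfy
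$$db_t=A_t\,dB_t,\qquad dA_t=\sum_jH_{j,t}\,dB_{j,t}-A_t^2\,dt.$$
Here $B$ is a standard Brownian motion, and $H_{j,t}=\mathbb E_t[y_j\,yy^\top]$ with $y=g-b_t$.

For a unit vector $x$, let $M=\mathbb E_t[\langle x,y\rangle yy^\top]$. By Cauchy–Schwarz and (A6),
$$\|M\|_F^2=\mathbb E_t[\langle x,y\rangle\,y^\top My]\le C\sqrt{\log(2d)}\,\|A_t\|_{\rm op}^{3/2}\,\|M\|_F.$$
Since $x^\top(\sum_jH_{j,t}^2)x=\|M\|_F^2$, we obtain $\sum_jH_{j,t}^2\preceq C\log(2d)\|A_t\|_{\rm op}^3I$.

Let $\zeta$ be the first time at which $\|A_t-I\|_{\rm op}=\frac12$, and let $N_t$ be the martingale part of $A_{t\wedge\zeta}-I$. By Itô's formula, $\mathrm{tr}(e^{uN_t})\,e^{-Cu^2t\log(2d)}$ is a supermartingale for every real $u$. Consequently,
$$\mathbb P\Big(\sup_{t\le T}\|N_t\|_{\rm op}\ge\tfrac14\Big)\le2d\exp\Big(-\frac c{T\log(2d)}\Big).$$
Before time $\zeta$, the drift of $A_t$ has operator norm at most $9/4$. Taking $T=c/\log^2(2d)$ with $c$ small therefore gives $\mathbb P(\zeta<T)\le\frac12$.

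Define $\Phi(t,x)=\mathbb E\|x+\frac12\sqrt{T-t}\,\Gamma\|$, which is convex in $x$. Before time $T\wedge\zeta$, the drift of $\Phi(t,b_t)$ is
$$\tfrac12\mathrm{tr}\big[\nabla_x^2\Phi\,(A_t^2-\tfrac14I)\big]\ge0.$$
Hence
$$\tfrac12\sqrt T\,\mathbb E\|\Gamma\|\le\mathbb E\,\Phi(T\wedge\zeta,b_{T\wedge\zeta})\le\mathbb E\|b_{T\wedge\zeta}\|+\tfrac14\sqrt T\,\mathbb E\|\Gamma\|.$$
By Jensen's inequality, $\mathbb E\|b_{T\wedge\zeta}\|\le\mathbb E\|g\|$. Thus $\mathbb E\|\Gamma\|\le4T^{-1/2}\,\mathbb E\|g\|\le C\log(2d)\,\mathbb E\|g\|$. ∎
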